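\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\messages}{\mathcal{M}}
\newcommand{\formulas}{\mathcal{L}}
\newcommand{\knows}[2]{#1\,\mathsf{k}\,#2}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\msgs}{\mathrm{msgs}}
\newcommand{\yields}{\mathrel{\triangleright}}
\newcommand{\U}{\mathfrak{U}}

\begin{document}

\title{Negation-Complete Interactive Proofs by Truth Tables\\
(A Short Proof of the Adequacy of LDiiP)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that Kramer's logic of negation-complete interactive proofs (LDiiP) is sound and complete for its Kripke semantics. Kramer leaves the axioms for individual knowledge unspecified. We assume only what the theorem itself forces: these axioms are valid, and they derive the agents' data-mining steps. Completeness is proved by Kalm\'ar's truth-table method, with one induction on formulas in one explicit model. The states of this model are all finite sets of formulas, consistent or not. No maximally consistent sets, Lindenbaum lemma, compactness or normal forms are used, and every agent's data base is finite. It follows that LDiiP is decidable exactly when data mining is, and that it has the finite-model property whenever it has a finite model at all.

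\bigskip\noindent
\textbf{Keywords:} completeness, epistemic deciders, functional modalities, interactive proofs, Kalm\'ar's lemma.
\end{abstract}

\section{Introduction}
This paper concerns LDiiP, a modal logic introduced by Kramer \cite{LDiiP} in which a message proves either a given statement or its negation to a given agent. The main result about LDiiP is its \emph{axiomatic adequacy} \cite[Theorem~3]{LDiiP}: its theorems are exactly its valid formulas. We aim to prove this in the way one proves the completeness of propositional logic by truth tables.

\subsection{Motivation}
Kramer obtains completeness from the canonical model \cite[Appendix~A.4.2]{LDiiP}. His argument can be shortened by a device familiar from logics of functional modalities (see \cite{Seg67,Seg86,Gol92} for these logics). If $w$ is maximally consistent then so is $\{\phi\mid\Box\phi\in w\}$, which is therefore the unique successor of $w$. This is the simplest earlier route that we know of. It still requires Lindenbaum's lemma, the closure properties of maximally consistent sets, the fact just stated, a truth lemma, and a derivation of the model conditions from the axioms. It also leaves a mismatch. An agent's data base at a state is meant to be finite \cite[Table~1 and Definition~4]{LDiiP}, but a maximally consistent set can credit an agent with more knowledge than any finite data base yields (Remark~\ref{rem:variants}).

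Normal forms offer another route. One may use those of Fine \cite{Fine}, as developed by Moss \cite{Moss}, or push a functional modality down to the variables, as done recently in \cite[Section~5]{DPL}. One then needs a normal-form theorem and, separately, a model construction. In LDiiP the construction must also respect the dependencies that the epistemic axioms impose on the prefixed variables.

\subsection{Contribution}
\paragraph{Conceptual contributions}
We observe that completeness for LDiiP does not need consistent states. We take \emph{every} finite set of formulas as a state and define successors by deleting a modality. The resulting model makes no reference to derivability, has finite data bases, and meets the model conditions by its definition. What remains is to show that a state with enough entries derives what is true at it. An inconsistent state does no harm here, because it derives everything.

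\paragraph{Technical contributions}
We prove adequacy (Theorem~\ref{thm:adequacy}) under two conditions on the unspecified knowledge axioms, both of them necessary (Remark~\ref{rem:hypotheses}). The proof uses no result of \cite{LDiiP}. The same model gives exact criteria for the finite-model property and for decidability, without filtration (Corollaries~\ref{cor:fmp} and~\ref{cor:decidability}).

Several ingredients are borrowed. The form of Lemma~\ref{lem:kalmar} and the final case distinction are Kalm\'ar's \cite{Kalmar}; for other extensions of his method see \cite{Henkin,Ivlev}. Deleting a modality is a finite version of the canonical successor above, and resembles Brzozowski's derivative \cite{Brz}. The rule that a state is its own successor when the message is already known comes from Kramer's concrete semantics \cite[Definition~3]{LDiiP}. Lemma~\ref{lem:standard} is standard. Our contribution is the model in which these ingredients fit together.

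\subsection{Roadmap}
Section~\ref{sec:syntax} recalls the proof system. Section~\ref{sec:concrete} constructs the states and their successors. Section~\ref{sec:abstract} recalls the semantics, proves adequacy and draws the two corollaries. The appendix contains only the proof of the finite-model corollary.

\section{LDiiP}
\subsection{Syntactically}\label{sec:syntax}
\begin{definition}[Language]
Fix a non-empty finite set $\agents$ of agents, a set $\messages\supseteq\agents$ of messages, and a denumerable set of variables $P$ that includes the \emph{knowledge atoms} $\knows{a}{M}$ for $a\in\agents$ and $M\in\messages$. The set $\formulas$ of formulas is given by
\[
\phi::=P\mid\neg\phi\mid\phi\land\phi\mid M\veebar_a\phi .
\]
For an \emph{index} $i=(M,a)$ we write
\[
\Box_i\phi:=M\veebar_a\phi\qquad\text{and}\qquad\kk_i:=\knows{a}{M}.
\]
As in \cite{LDiiP}, $\top$ is $a\veebar_a\knows{a}{a}$ for some agent $a$, $\bot$ is $\neg\top$, and $\lor,\to,\leftrightarrow$ are the usual abbreviations.
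\end{definition}

\begin{definition}[Axioms and rules]
The theorems of LDiiP, written $\vdash\phi$, are generated by \emph{modus ponens} and necessitation (from $\phi$ infer $\Box_i\phi$) from all instances of classical tautologies, a set $\Gamma_1$ of axioms for individual knowledge, and the schemas
\[
\begin{array}{ll}
\Box_i\kk_i & \text{(self-knowledge)}\\
\Box_i(\phi\to\psi)\to(\Box_i\phi\to\Box_i\psi) & \text{(K)}\\
\Box_i\phi\to(\kk_i\to\phi) & \text{(epistemic truthfulness)}\\
\neg\Box_i\bot & \text{(proof consistency)}\\
\Box_i\phi\lor\Box_i\neg\phi & \text{(negation completeness).}
\end{array}
\]
\end{definition}

For a finite set $s$ of formulas, we write $s\yields\phi$ for $\vdash(\bigwedge s)\to\phi$, read as $\vdash\phi$ when $s$ is empty. The formulas $\phi$ with $s\yields\phi$ include the theorems and the members of $s$, and are closed under propositional reasoning.

Each agent $a$ has a fixed \emph{data-mining operator} $\cl_a$, which is a compact closure operator on the subsets of $\messages$. We say that $\Gamma_1$ \emph{captures data mining} if, for all agents $a$ and finite $D\subseteq\messages$,
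\begin{equation}\label{eq:capture}
M\in\cl_a(D)\quad\text{implies}\quad\{\knows{a}{N}\mid N\in D\}\yields\knows{a}{M}.
\end{equation}

\begin{lemma}\label{lem:standard}
Let $s$ and $t$ be finite sets of formulas.
\begin{enumerate}
\item If $t\yields\phi$, and $s\yields\Box_i\tau$ for all $\tau\in t$, then $s\yields\Box_i\phi$.
\item $\vdash\Box_i\neg\phi\to\neg\Box_i\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, let $t=\{\tau_1,\dots,\tau_n\}$. Necessitate the theorem $\tau_1\to(\cdots\to(\tau_n\to\phi))$ and apply K $n$ times. For 2, we have $\{\phi,\neg\phi\}\yields\bot$, hence $\{\Box_i\phi,\Box_i\neg\phi\}\yields\Box_i\bot$ by 1. Now use proof consistency.
\end{proof}

\subsection{Semantically}
\subsubsection{Concretely}\label{sec:concrete}
\begin{definition}[Concrete states and successors]\label{def:concrete}
A \emph{concrete state} is any finite set $s\subseteq\formulas$. For $i=(M,a)$, put
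\begin{align*}
\msgs_a(s)&:=\{N\mid(\knows{a}{N})\in s\},\\
\partial_i s&:=\{\kk_i\}\cup\{\psi\mid\Box_i\psi\in s\}\cup\{\neg\psi\mid\neg\Box_i\psi\in s\},\\
\sigma_i(s)&:=\begin{cases}
s&\text{if }M\in\cl_a(\msgs_a(s)),\\
\partial_i s&\text{otherwise.}
\end{cases}
\end{align*}
\end{definition}

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose that $\Gamma_1$ captures data mining. If $\sigma_i(s)\yields\phi$ then $s\yields\Box_i\phi$.
\end{lemma}
\begin{proof}
Let $i=(M,a)$. If $M\in\cl_a(\msgs_a(s))$, then $s\yields\phi$ by hypothesis and $s\yields\kk_i$ by \eqref{eq:capture}. Epistemic truthfulness for $\neg\phi$ gives $s\yields\neg\Box_i\neg\phi$, and negation completeness gives $s\yields\Box_i\phi$.

Otherwise $\partial_i s\yields\phi$. By Lemma~\ref{lem:standard}.1 it suffices that $s\yields\Box_i\tau$ for each $\tau\in\partial_i s$. For the three parts of $\partial_i s$, this holds by self-knowledge, by membership in $s$, and by negation completeness, respectively.
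\end{proof}

\subsubsection{Abstractly}\label{sec:abstract}
\begin{definition}[Kripke model {\cite[Definition~4]{LDiiP}}]
A \emph{model} consists of a non-empty set of states, a finite \emph{data base} $\msgs_a(s)\subseteq\messages$ for each agent $a$ and state $s$, a relation $R_i$ on states for each index $i$, and a valuation of the variables. The valuation must make $\knows{a}{M}$ true at $s$ exactly when $M\in\cl_a(\msgs_a(s))$. Each $R_i$ must satisfy:
\begin{itemize}
\item every state has exactly one $R_i$-successor (totality and functionality);
\item if $\kk_i$ is true at $s$ then $s\mathrel{R_i}s$ (conditional reflexivity);
\item if $s\mathrel{R_i}t$ then $\kk_i$ is true at $t$ (epistemic image).
\end{itemize}
Truth at a state, $s\models\phi$, is classical for $\neg$ and $\land$, and $s\models\Box_i\phi$ means that $\phi$ is true at the $R_i$-successor of $s$. A formula is \emph{valid}, written $\models\phi$, if it is true at every state of every model.
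\end{definition}

Let $\U$ consist of the concrete states and their data bases, with $R_i$ the graph of $\sigma_i$. Knowledge atoms are evaluated as prescribed, and any other variable $P$ is true at $s$ exactly when $P\in s$.

\begin{proposition}
$\U$ is a model.
\end{proposition}
\begin{proof}
Data bases are finite and $\sigma_i$ is a total function. If $\kk_i$ is true at $s$ then $\sigma_i(s)=s$. If not, then $\sigma_i(s)=\partial_i s$ contains $\kk_i$, so $\kk_i$ is true there.
\end{proof}

The truth table of a formula $\phi$ has one column for each member of the finite set $T(\phi)$ defined by
\begin{align*}
T(P)&:=\{P\},& T(\phi\land\psi)&:=T(\phi)\cup T(\psi),\\
T(\neg\phi)&:=T(\phi),& T(\Box_i\phi)&:=T(\phi)\cup\{\Box_i\alpha\mid\alpha\in T(\phi)\}.
\end{align*}
A concrete state \emph{covers} $\phi$ if it contains $\alpha$ or $\neg\alpha$ for each $\alpha\in T(\phi)$. The \emph{rows} of $\phi$ are the states $X\cup\{\neg\alpha\mid\alpha\in T(\phi)\setminus X\}$ with $X\subseteq T(\phi)$. Each of them covers $\phi$.

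\begin{lemma}[Kalm\'ar's lemma for LDiiP]\label{lem:kalmar}
Suppose that $\Gamma_1$ captures data mining and that $s$ covers $\phi$. Then, in $\U$,
\[
s\models\phi\ \text{ implies }\ s\yields\phi,
\qquad\text{and}\qquad
s\not\models\phi\ \text{ implies }\ s\yields\neg\phi .
\]
\end{lemma}
\begin{proof}
We use induction on $\phi$, for all $s$ at once.

\emph{Variables.} If $s\models P$ then $s\yields P$, by \eqref{eq:capture} when $P$ is a knowledge atom and by $P\in s$ otherwise. If $s\not\models P$ then $P\notin s$, since every variable in $s$ is true at $s$. Hence $\neg P\in s$.

\emph{Connectives.} The state $s$ covers the immediate subformulas. Apply the induction hypothesis to them, and use the tautology $\psi\to\neg\neg\psi$ or the truth table of $\land$.

\emph{The case $\phi=\Box_i\psi$.} By the definition of $T(\Box_i\psi)$, both $s$ and $\partial_i s$ cover $\psi$. So the induction hypothesis applies to $\psi$ at $\sigma_i(s)$. If $s\models\Box_i\psi$, it gives $\sigma_i(s)\yields\psi$, and Lemma~\ref{lem:transfer} gives $s\yields\Box_i\psi$. If $s\not\models\Box_i\psi$, it gives $\sigma_i(s)\yields\neg\psi$. Then $s\yields\Box_i\neg\psi$ by Lemma~\ref{lem:transfer}, and $s\yields\neg\Box_i\psi$ by Lemma~\ref{lem:standard}.2.
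\end{proof}

The lemma does not say that every member of $s$ is true at $s$. For example, $\Box_iP$ is true at $\{\kk_i,P,\neg\Box_iP\}$. That state is inconsistent and does derive $\Box_iP$, as the lemma asserts. The proof never has to detect such states.

\begin{theorem}[Axiomatic adequacy]\label{thm:adequacy}\
\begin{enumerate}
\item If the members of $\Gamma_1$ are valid, then $\vdash\phi$ implies $\models\phi$.
\item If $\Gamma_1$ captures data mining, then $\models\phi$ implies $\vdash\phi$. Indeed, $\vdash\phi$ as soon as $\phi$ is true in $\U$ at every row of $\phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
For 1, tautologies are valid and both rules preserve validity. K and negation completeness are valid because $\Box_i$ evaluates its argument at a single state. Epistemic truthfulness follows from conditional reflexivity, and self-knowledge from the epistemic-image condition. In particular $\top$ is valid, so $\bot$ is false at every successor, which gives proof consistency.

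For 2, Lemma~\ref{lem:kalmar} gives $\vdash(\bigwedge s)\to\phi$ for each of the finitely many rows $s$ of $\phi$. The disjunction of the formulas $\bigwedge s$ over all these rows is an instance of a tautology. Hence $\vdash\phi$.
\end{proof}

\begin{remark}[The hypotheses are necessary]\label{rem:hypotheses}
Kramer asks only that $\Gamma_1$ be ``appropriate''. The two hypotheses are exactly what this word must mean for his theorem to hold. Soundness forces the members of $\Gamma_1$ to be valid. Completeness forces \eqref{eq:capture}, because the implications in \eqref{eq:capture} are valid: $D\subseteq\cl_a(\msgs_a(s))$ implies $\cl_a(D)\subseteq\cl_a(\msgs_a(s))$. Kramer's proof uses \eqref{eq:capture} tacitly when it passes from $M\in\cl_a(\msgs_a(w))$ to $(\knows{a}{M})\in w$.

From now on, \emph{appropriate} means that both hypotheses hold. For any operators $\cl_a$, the implications in \eqref{eq:capture} form an appropriate set. The empty set is appropriate for the identity operators. The axioms for names, pairs and signatures in \cite[Definition~2]{LiiP} are appropriate for the operators of \cite[Table~1]{LDiiP}, since they restate the rules that generate those operators.
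\end{remark}

\begin{remark}[Variants of the semantics]\label{rem:variants}
The soundness argument does not use the finiteness of data bases, and the completeness argument uses only $\U$. So Theorem~\ref{thm:adequacy} also holds if infinite data bases are admitted. It holds too if the operators $\cl_a$ may vary with the model; one then builds $\U$ with the identity operators, for which \eqref{eq:capture} is automatic.

With finite data bases, the canonical model need not be a model at all. Let $\messages$ be infinite, the $\cl_a$ the identity, and $\Gamma_1$ empty. Every finite subset of $\{\knows{a}{M}\mid M\in\messages\}$ is satisfiable in $\U$. So the whole set is consistent, yet no finite data base satisfies it. The same example shows that completeness for single formulas, which is what Kramer states, does not in general extend to infinite sets of hypotheses.
\end{remark}

\begin{corollary}[Finite-model property]\label{cor:fmp}
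Let $\Gamma_1$ be appropriate. If every agent $a$ has a finite set $G_a$ with $\cl_a(G_a)=\messages$, then every satisfiable formula is satisfiable in a finite model. Otherwise there is no finite model. If infinite data bases are admitted, the finite-model property holds with no condition on the $\cl_a$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:fmp}.
\end{proof}

Thus \cite[Theorem~4]{LDiiP} needs either this condition or infinite data bases. We avoid the filtration used there, because filtration need not preserve functionality: two states that agree on a set of formulas can have successors that do not.

\begin{corollary}[Algorithmic decidability]\label{cor:decidability}
Let $\Gamma_1$ be appropriate and the syntax effectively given. Then LDiiP is decidable if and only if the relation $M\in\cl_a(D)$, for finite $D$, is decidable.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:adequacy}, $\vdash\phi$ holds exactly when $\phi$ is true in $\U$ at all its rows. If the relation is decidable then $\sigma_i$ and truth in $\U$ are computable, so this test is effective. Conversely, let $s=\{\knows{a}{N}\mid N\in D\}$. Then $M\in\cl_a(D)$ is equivalent to $s\yields\knows{a}{M}$, by \eqref{eq:capture} in one direction and by soundness at the state $s$ of $\U$ in the other.
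\end{proof}

\section{Conclusion}
For appropriate knowledge axioms, a formula is a theorem of LDiiP exactly when it is true in every row of its truth table, evaluated in $\U$. Beyond Kalm\'ar's propositional argument, the proof needs only the successor function of Definition~\ref{def:concrete}, two standard modal facts, and the Transfer Lemma.

\appendix
\section{Remaining proof}
\subsection{Proof of Corollary~\ref{cor:fmp}}\label{app:fmp}
Suppose that the sets $G_a$ exist; if infinite data bases are admitted, take $G_a=\messages$. Let $\phi$ be satisfiable. By Theorem~\ref{thm:adequacy}.1, $\neg\phi$ is not a theorem. So by Theorem~\ref{thm:adequacy}.2, $\phi$ is true at some state $s$ of $\U$.

Let $J$ be the finite set of indices of the modalities in $\phi$, and let $S$ be the set of states reachable from $s$, in zero or more steps, by the maps $\sigma_j$ with $j\in J$. Every formula in such a state is a subformula, or the negation of a subformula, of a member of $s\cup\{\kk_j\mid j\in J\}$. Hence $S$ is finite.

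On $S$, keep the data bases, the valuation, and the maps $\sigma_j$ for $j\in J$. Add one state $\omega$ with data bases $G_a$, so that every $\kk_i$ is true at $\omega$, and let the other variables be false there. Wherever the $R_i$-successor of a state $t$ is still undefined, let it be $t$ if $t\models\kk_i$, and $\omega$ otherwise. The result is a finite model. By induction, a formula whose modalities have indices in $J$ has the same truth value at each state of $S$ as it has in $\U$. So $\phi$ is true at $s$.

Conversely, take a finite model with finite data bases, and let $G_a$ be the union of the data bases of $a$ over all its states. This set is finite. For each message $M$, the atom $\knows{a}{M}$ is true at some state, by totality and the epistemic-image condition. Hence $\cl_a(G_a)=\messages$.\qed

\end{document}
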